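# A Short Proof of the Optimal Exponent for Non-Adaptive Controlled Sensing with Corrupted Commands

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chang, Wang, and Bloch determined the optimal error exponent of controlled sensing when the decision maker must either find the true hypothesis or report that its commands were corrupted. Their setting has finite alphabets, deterministic non-adaptive commands, and i.i.d. additive corruption of unknown distribution. We give a shorter, self-contained proof of their theorem in the same setting. We read the exponent as the radius at which a divergence ball around one hypothesis first meets either the ball or a corrupted kernel of another. One inequality then bounds both error probabilities, and a second gives both terms of the converse. The kernels may have zero entries, and the command types need not converge.**

## I. Introduction

In controlled sensing, a decision maker tries to identify an unknown hypothesis while choosing the actions that govern its observations [1]. If the actions are fixed in advance, the best error exponent is a max-min of Chernoff informations [2, Theorem 1]. Chang, Wang, and Bloch [3] added an adversary who may perturb the commands, and allowed the decision maker to raise an alarm. They found the best exponent of the error probability without the adversary, subject to a vanishing error probability with the adversary. Their formula is the minimum of a Chernoff term and a Stein-like term, optimized over the command type.

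The proof in [3] treats these two terms separately. Its test compares divergences with a threshold and then runs a maximum-likelihood (ML) estimator. The analysis divides the corruption distributions into two classes according to the behavior of that estimator, and uses a Lagrange multiplier computation and the Chernoff bound. The converse obtains the Stein-like term by counting sequences in type classes, and quotes the converse of multihypothesis testing for the Chernoff term.

We show that the two terms can be handled together. Below the optimal exponent, the acceptance balls are disjoint, so the ML stage and the case distinction can be removed. Conversely, every good test must accept a hypothesis with high probability under each kernel in its ball, and this single fact gives both upper bounds. No error exponent theorem is quoted, and the converse does not count sequences. The argument also covers kernels with unequal supports and command types that vary with the horizon, two points that the proof in [3] does not address explicitly.

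The tools are classical. Testing by divergence balls goes back to Hoeffding [4]; see [5] for several hypotheses and [6] for a rejection option. The balls and corrupted kernels already appear in the informal discussion of [3, Fig. 1]. After [3], the closest work is that of Managoli, Sahasranand, and Prabhakaran [7]. They use the same ball detector and disjointness condition for two fully supported distributions, with contaminated samples and no control, and rely on Sanov's theorem and the known binary exponent trade-off. Our two inequalities are the usual bound of the method of types [8] and the change of measure behind the strong converse to Stein's lemma [9]. The contribution here is the short route from these tools to the whole theorem of [3].

Section II fixes notation, and Section III states the theorem and its geometric form. Sections IV and V prove achievability and the converse. Section VI gives an example, and the Appendix proves the one identity we need about Chernoff information.

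## II. Notation

Let $\mathcal A$ and $\mathcal Y$ be finite sets. A *kernel* is a conditional distribution $V(y|a)$ on $\mathcal Y$ given $a\in\mathcal A$. For a given sequence $a^n$, we write $Q_n$ for its type, $\hat p_{y^n|a^n}$ for the conditional type of $y^n$, and $\mathbb P_V$ for the law $\prod_{t=1}^n V(y_t|a_t)$ on $\mathcal Y^n$. A distribution $Q$ on $\mathcal A$ is *positive* if $Q(a)>0$ for all $a$. Logarithms are natural, divergences may be infinite, and $0\cdot\infty=0$.

For kernels $V,P,P'$, let

$$D(V\|P|Q)\triangleq\sum_{a}Q(a)\sum_y V(y|a)\log\frac{V(y|a)}{P(y|a)},\tag{1}$$

and let $C(P\|P'|Q)\triangleq\max_{\ell\in[0,1]}c(\ell)$, where

$$c(\ell)\triangleq-\sum_a Q(a)\log\sum_{y\in\mathcal Y_a}P(y|a)^{\ell}P'(y|a)^{1-\ell}.\tag{2}$$

Here $\mathcal Y_a$ is the intersection of the supports of $P(\cdot|a)$ and $P'(\cdot|a)$. Restricting the sum to $\mathcal Y_a$ only serves to define $c(0)$ and $c(1)$ by continuity.

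Both (1) and (2) are $Q$-weighted sums of nonnegative terms. Hence, if $Q\geqslant\kappa Q'$ entrywise for some $\kappa>0$, then

$$D(V\|P|Q)\geqslant\kappa D(V\|P|Q'),\qquad C(P\|P'|Q)\geqslant\kappa\, C(P\|P'|Q').\tag{3}$$

For positive $Q$, the function $(V,P)\mapsto D(V\|P|Q)$ is lower semicontinuous and vanishes only when $V=P$. For positive $Q$ we also have

$$C(P\|P'|Q)=\min_V\max\big(D(V\|P|Q),\,D(V\|P'|Q)\big).\tag{4}$$

This is the conditional form of a well-known identity [8], [10], and it is proved in the Appendix.

## III. Problem Formulation and Main Results

We recall the model of [3]. The hypothesis set $\Theta$ is finite with $|\Theta|\geqslant2$, the commands form a finite group $(\mathcal A,+)$, and each $\theta\in\Theta$ has a known kernel $P_\theta$. For every horizon $n$, a policy $\lambda$ specifies a deterministic command sequence $a^n$ and a decision function $\phi:\mathcal Y^n\to\Theta\cup\{-1\}$, where $-1$ is the alarm.

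Without the adversary, the observations have law $\mathbb P_{P_\theta}$. The adversary adds i.i.d. noise of unknown distribution $P_W$ to the commands, which replaces $P_\theta$ with

$$(P_\theta\circ P_W)(y|a)\triangleq\sum_{w\in\mathcal A}P_W(w)P_\theta(y|a+w).$$

The two error probabilities are

$$P^n_{E,0}\triangleq\max_{\theta}\mathbb P_{P_\theta}(\phi\neq\theta),\qquad P^n_{E,-1}\triangleq\max_\theta\mathbb P_{P_\theta\circ P_W}\big(\phi\notin\{\theta,-1\}\big).$$

**Definition 1** (Achievability). *A policy achieves the exponent $\gamma\in[0,\infty)$ if*

$$\liminf_{n\to\infty}-\frac1n\log P^n_{E,0}\geqslant\gamma\qquad\text{and}\qquad\lim_{n\to\infty}P^n_{E,-1}=0\ \text{ for every }P_W.\tag{5}$$

*The supremum of the exponents achieved by all policies is denoted $\gamma^*$.*

The first condition is written with a limit in [3]. Remark 2 shows that this gives the same $\gamma^*$.

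**Theorem 2** (Chang, Wang, and Bloch [3]). *In the model above, $\gamma^*=\sup_Q F(Q)$, where*

$$F(Q)\triangleq\min_{\theta\in\Theta}\min_{\theta'\neq\theta}\min\Big(\min_{P_W}D(P_\theta\circ P_W\|P_{\theta'}|Q),\ C(P_\theta\|P_{\theta'}|Q)\Big).\tag{6}$$

Both directions of the proof use the following reading of (6). For a positive $Q$ and a radius $r\in[0,\infty)$, define the compact sets of kernels

$$\mathcal B_\theta\triangleq\{V:D(V\|P_\theta|Q)\leqslant r\},\qquad\mathcal L_\theta\triangleq\{P_\theta\circ P_W:P_W\text{ a distribution on }\mathcal A\}.$$

The minimum over $P_W$ in (6) is attained, so it exceeds $r$ exactly when $\mathcal L_\theta$ misses $\mathcal B_{\theta'}$. By (4), the Chernoff term exceeds $r$ exactly when $\mathcal B_\theta$ misses $\mathcal B_{\theta'}$. Therefore

$$r<F(Q)\iff\mathcal B_\theta\cap(\mathcal B_{\theta'}\cup\mathcal L_{\theta'})=\emptyset\ \text{ for all }\theta\neq\theta'.\tag{7}$$

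## IV. Achievability Proof of Theorem 2

The rule $\phi\equiv-1$ achieves the exponent $0$, so it suffices to achieve every $r$ with $0<r<\sup_QF(Q)$. Choose $Q$ with $r<F(Q)$. We may take $Q$ positive, because (3) gives $F\big((1-\delta)Q+\delta/|\mathcal A|\big)\geqslant(1-\delta)F(Q)$ for $0<\delta<1$.

Choose commands with $Q_n\to Q$, so that $\kappa_n\triangleq\min_aQ_n(a)/Q(a)\to1$. For $n$ large enough that $\kappa_n>0$, set

$$\phi(y^n)=\begin{cases}\theta&\text{if }\hat p_{y^n|a^n}\in\mathcal B_\theta,\\-1&\text{if }\hat p_{y^n|a^n}\text{ lies in no ball.}\end{cases}$$

This is well defined because the balls are disjoint by (7).

For every kernel $V$ and every set $\mathcal S$ of kernels,

$$\mathbb P_V\big(\hat p_{Y^n|a^n}\in\mathcal S\big)\leqslant(n+1)^{|\mathcal A||\mathcal Y|}\exp\Big(-n\kappa_n\inf_{U\in\mathcal S}D(U\|V|Q)\Big).\tag{8}$$

Indeed, a sequence $y^n$ of conditional type $U$ satisfies $\mathbb P_V(y^n)=\mathbb P_U(y^n)e^{-nD(U\|V|Q_n)}$. By (3), these sequences have total $\mathbb P_V$-probability at most $e^{-n\kappa_nD(U\|V|Q)}$, and there are at most $(n+1)^{|\mathcal A||\mathcal Y|}$ conditional types.

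*Without the adversary*, apply (8) with $V=P_\theta$ and $\mathcal S$ the complement of $\mathcal B_\theta$. The infimum is at least $r$, so $\liminf_n-\frac1n\log P^n_{E,0}\geqslant r$.

*With the adversary*, apply (8) with $V=P_\theta\circ P_W\in\mathcal L_\theta$ and $\mathcal S=\bigcup_{\theta'\neq\theta}\mathcal B_{\theta'}$. The compact sets $\mathcal S$ and $\mathcal L_\theta$ are disjoint by (7), so $D(\cdot\|\cdot|Q)$ has a positive minimum on $\mathcal S\times\mathcal L_\theta$. Hence $P^n_{E,-1}\to0$, and the policy achieves $r$. ∎

## V. Converse Proof of Theorem 2

Suppose that a policy achieves $\gamma>0$. Fix $0<r<s<\gamma$, and choose $\delta\in(0,1)$ with $r<(1-\delta)s$. Pass to a subsequence along which $Q_n$ converges, say to $Q_\infty$; all limits in this proof are taken along it. Form the balls $\mathcal B_\theta$ of radius $r$ for the positive distribution

$$Q\triangleq(1-\delta)Q_\infty+\delta/|\mathcal A|.$$

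We claim that

$$V\in\mathcal B_\theta\ \Longrightarrow\ \mathbb P_V(\phi=\theta)\to1.\tag{9}$$

Let $V\in\mathcal B_\theta$. Since $Q$ is positive and $D(V\|P_\theta|Q)$ is finite, $P_\theta(y|a)>0$ whenever $V(y|a)>0$. Under $\mathbb P_V$, the variable

$$Z_n\triangleq\frac1n\sum_{t=1}^n\log\frac{V(Y_t|a_t)}{P_\theta(Y_t|a_t)}$$

is thus an average of independent, uniformly bounded terms. Its mean $D(V\|P_\theta|Q_n)$ converges to $D(V\|P_\theta|Q_\infty)$, which by (3) is at most $r/(1-\delta)<s$. Chebyshev's inequality gives $\mathbb P_V(Z_n>s)\to0$. On the event $\{Z_n\leqslant s\}$ we have $\mathbb P_V(y^n)\leqslant e^{ns}\,\mathbb P_{P_\theta}(y^n)$, so

$$\mathbb P_V(\phi\neq\theta)\leqslant\mathbb P_V(Z_n>s)+e^{ns}P^n_{E,0}.\tag{10}$$

The last term vanishes because $s<\gamma$. This proves (9).

Now let $V\in\mathcal B_\theta$ and $\theta'\neq\theta$. If $V\in\mathcal B_{\theta'}$, then by (9) the disjoint events $\{\phi=\theta\}$ and $\{\phi=\theta'\}$ both have probability tending to one, which is impossible. If $V=P_{\theta'}\circ P_W$, then for this $P_W$ we have $P^n_{E,-1}\geqslant\mathbb P_V(\phi=\theta)\to1$, contrary to (5). Hence $r<F(Q)$ by (7). Since $r\in(0,\gamma)$ was arbitrary, $\gamma\leqslant\sup_QF(Q)$. ∎

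**Remark 1.** *In Section IV, $P^n_{E,-1}$ decays exponentially and uniformly in $P_W$. Section V only uses $\limsup_nP^n_{E,-1}<1$ for each $P_W$. The value of $\gamma^*$ is therefore the same under either of these constraints.*

**Remark 2.** *For the policy of Section IV, the lower limit in (5) is a limit. If no pair $(\theta,V)$ satisfies $r<D(V\|P_\theta|Q)<\infty$, then $P^n_{E,0}=0$ for large $n$. Otherwise, given $s>r$, move such a $V$ along the segment toward $P_\theta$ until $r<D(V\|P_\theta|Q)<s$. Then $\mathbb P_V(\phi=\theta)\to0$ by (8), and $\mathbb P_V(Z_n>s)\to0$ because $Q_n\to Q$. Thus (10) gives $P^n_{E,0}\geqslant(1-o(1))e^{-ns}$, and the limit equals $r$.*

## VI. Numerical Example

The following example explains why the converse perturbs $Q_\infty$. Take $\mathcal A=\mathbb Z_2$, $\mathcal Y=\{0,1,2,3\}$, and the kernels in Table I, and write $q=Q(1)$.

TABLE I. The distributions $P_\theta(\cdot|a)$.

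| $\theta$ | $a=0$ | $a=1$ |
|---|---|---|
| 0 | $(0.9,\,0.1,\,0,\,0)$ | $(0,0,1,0)$ |
| 1 | $(0.1,\,0.9,\,0,\,0)$ | $(0,0,1,0)$ |
| 2 | $(0.9,\,0.1,\,0,\,0)$ | $(0,0,0,1)$ |

Let $0<q<1$. The divergence in (6) is infinite if $P_W(1)>0$, and by (4) it is at least the Chernoff term if $P_W(1)=0$. Only the pair $\{0,1\}$ has a finite Chernoff term, so $F(Q)=(1-q)\log(5/3)$. For $q\in\{0,1\}$, two hypotheses agree on the only command used, and $F(Q)=0$. Thus $\gamma^*=\log(5/3)\approx0.511$, and no $Q$ attains the supremum.

Now send command $1$ once and command $0$ at all other times. Raise the alarm if $y^n$ is impossible under every $P_\theta$, and otherwise output a most likely hypothesis. The Bhattacharyya bound gives $P^n_{E,0}\leqslant0.6^{\,n-1}$, and any $P_W$ with $P_W(1)>0$ triggers the alarm with probability tending to one. This policy achieves $\gamma^*$ although $F(Q_\infty)=0$. The exponent of a policy therefore cannot in general be bounded by $F(Q_\infty)$.

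## VII. Conclusion

For finite alphabets, deterministic non-adaptive commands, and i.i.d. corruption, the theorem of [3] reduces to the separation condition (7). When the condition holds, testing membership in the balls achieves the radius as an exponent. In the other direction, any policy with a larger exponent forces the condition for some positive $Q$. Adaptive commands and adversaries who see the observations are not treated here.

## Appendix: Proof of (4)

We use the tilted distributions familiar from [8], [11]. Let $Q$ be positive. If some $\mathcal Y_a$ is empty, both sides of (4) are infinite. Otherwise, we may restrict to kernels with each $V(\cdot|a)$ supported in $\mathcal Y_a$, since the maximum in (4) is infinite for all others.

Let $V_\ell(y|a)$ be proportional to $P(y|a)^\ell P'(y|a)^{1-\ell}$ on $\mathcal Y_a$. Expanding the logarithms gives

$$\ell D(V\|P|Q)+(1-\ell)D(V\|P'|Q)=c(\ell)+D(V\|V_\ell|Q).\tag{11}$$

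Fix $\ell$ maximizing $c$ on $[0,1]$. By (11), the maximum in (4) is at least $c(\ell)$ for every $V$.

Differentiating (2) gives $c'(\ell)=D(V_\ell\|P|Q)-D(V_\ell\|P'|Q)$. Together with (11) at $V=V_\ell$, this yields

$$D(V_\ell\|P|Q)=c(\ell)+(1-\ell)c'(\ell),\qquad D(V_\ell\|P'|Q)=c(\ell)-\ell c'(\ell).$$

Since $\ell$ is a maximizer, $c'(\ell)\leqslant0$ if $\ell<1$, and $c'(\ell)\geqslant0$ if $\ell>0$. Both divergences are therefore at most $c(\ell)$, so the minimum in (4) equals $c(\ell)$ and is attained at $V_\ell$. ∎
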